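# Whole-sequence convergence of a safeguarded nonmonotone SQP method for constrained multiobjective optimization without Łojasiewicz-type assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Rashidi and Khorram for nonmonotone sequential quadratic programming (SQP) in constrained multiobjective optimization concerns accumulation points. We give a safeguarded variant of their method whose whole sequence of major iterates converges. The only assumptions are Lipschitz gradients and boundedness of the points generated by the SQP steps. No convexity, Łojasiewicz inequality or constraint qualification is required. The limit is a Fritz John point or a stationary point of the constraint violation, and it is a Karush–Kuhn–Tucker point if the Mangasarian–Fromovitz condition holds there. In dimension $n\ge2$, an $\varepsilon$-critical iterate is found within $O(\varepsilon^{-2}+\omega(\varepsilon)\varepsilon^{-(n-1)/2})$ evaluations, where $\omega$ may tend to infinity arbitrarily slowly. Conversely, every deterministic method with a worst-case bound $o(\varepsilon^{-(n-1)/2})$ has nonconvergent iterates on some $C^2$ problem with a bounded level set. For $n\ge5$, the exact complexity exponent of deterministic methods with convergent iterates is therefore $(n-1)/2$.

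**AMS subject classifications (2020):** 90C29, 90C30, 90C55, 90C60.

**Keywords:** SQP method, Nonmonotone line search, Whole-sequence convergence, Evaluation complexity, Critical point.

## 1 Introduction

A multiobjective optimization problem (MOP) asks for a compromise between criteria that usually have no common minimizer. Its solutions are the efficient points, at which no criterion can be improved without worsening another [10, 17]. For nonconvex data, local algorithms aim at critical points, which satisfy a first-order necessary condition for efficiency.

Descent methods approach such points without prescribed weights. They obtain a direction from an auxiliary subproblem and a step length from a line search [9, 11]. SQP methods of this type for constrained MOPs were given by Fliege and Vaz [12] and by Ansary and Panda [2]. Rashidi and Khorram [20] combined the subproblem of [2] with the max-type nonmonotone search of Grippo, Lampariello and Lucidi [13], and called the resulting method NMOSQP.

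Their main result [20, Theorem 2] assumes Lipschitz gradients, bounded iterates, and the Mangasarian–Fromovitz constraint qualification (MFCQ) at every iterate. It asserts that each accumulation point is strongly or weakly critical. Example 1 below shows that this notion of criticality has to be enlarged. After that correction, the theorem still leaves open whether the iterates converge.

The convergence results for iterates known to us need additional structure. Convexity is used in [9]. Analyticity or the Kurdyka–Łojasiewicz inequality is used in [1, 3] and, for max-type searches, in [19]. For SQP methods, Bolte and Pauwels [5] treat tame programs under a qualification condition, which can be enforced by perturbing the constraints [4]. Without such structure, even the gradient flow of a $C^\infty$ function can have a bounded trajectory with no limit [1]. Complexity results, such as the $O(\varepsilon^{-2})$ bound for approximate Fritz John points in [16], control a residual and do not locate the iterates.

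We show that convergence can be obtained without additional structure, and we determine its cost.

1. Under Lipschitz gradients and boundedness of the SQP points, the major iterates of our method converge to a critical point. The limit is strongly critical if MFCQ holds at that one point (Theorem 1).
2. Under the same assumptions, accuracy $\varepsilon$ costs $O(\varepsilon^{-2}+\omega(\varepsilon)\varepsilon^{-(n-1)/2})$ evaluations, with $\omega\to\infty$ arbitrarily slowly (Theorem 2).
3. No deterministic method with a worst-case bound $o(\varepsilon^{-(n-1)/2})$ converges on all problems of a fixed $C^2$ class (Theorem 3). Hence the exponent $(n-1)/2$ is optimal for $n\ge5$. For $n\ge6$, a deterministic method cannot have both the usual $O(\varepsilon^{-2})$ guarantee and convergent iterates on this class.

Our method differs from NMOSQP in two ways. It replaces the penalty function by the improvement function of the method of centers and of phase I–phase II methods [15, 18]. It also searches a hyperplane section of a box when the iterates exceed a prescribed length budget. In the worst case this search is exponential in $n$, which Theorem 3 shows to be unavoidable.

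Confining a descent path by hyperplane searches is an idea of Vavasis [22], Bubeck and Mikulincer [7], and Hollender and Zampetakis [14], who work with a single objective and a fixed tolerance. Excluding cells by first-order models is standard in global optimization [6]. Following the leftmost surviving branch of a tree is a familiar device in computability theory [21]. The lower bound uses a resisting oracle, as in the fixed-tolerance bounds of [8, 22]. To our knowledge, the trade-off between complexity and convergence of the iterates is new even for one objective and no constraints.

Section 2 fixes the notation, and Section 3 describes the method. Section 4 proves convergence and the upper bound. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Preliminaries

We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^r$ are continuously differentiable and $n\ge2$. Vector inequalities are componentwise, and $B(x,\rho)$ is an open Euclidean ball. Put

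$$G(x)=\max_j g_j(x),\qquad v(x)=\max\{0,G(x)\},\qquad \mathcal A(x)=\{j:g_j(x)=v(x)\}.$$

**Definition 1.** MFCQ holds at $x\in\mathbb R^n$ if some $d$ satisfies $\nabla g_j(x)^Td<0$ for all $j\in\mathcal A(x)$.

**Definition 2.** A point $x$ is *$\varepsilon$-critical* if there are $\lambda\ge0$ and $\mu\ge0$ with $\sum_i\lambda_i+\sum_j\mu_j=1$ such that

$$\Big\|\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\Big\|\le\varepsilon,\qquad v(x)-\sum_j\mu_jg_j(x)\le\varepsilon.\tag{2}$$

It is *critical* if this holds with $\varepsilon=0$. It is *strongly critical* if, in addition, it is feasible and one can take $\lambda\ne0$.

The second expression in (2) equals $v(x)\sum_i\lambda_i+\sum_j\mu_j(v(x)-g_j(x))$. Thus a feasible critical point is a Fritz John point. At an infeasible critical point, $\lambda=0$ and $\mu$ is supported on $\mathcal A(x)$, so the point is stationary for $v$. MFCQ excludes $\lambda=0$, so a critical point that satisfies MFCQ is strongly critical.

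The methods of [2, 20] use the subproblem

$$\min_{d,z}\ z+\tfrac12\|d\|^2\quad\text{s.t.}\quad\nabla f_i(x)^Td\le z\ \ \forall i,\qquad g_j(x)+\nabla g_j(x)^Td\le z\ \ \forall j.\tag{3}$$

In [20], a feasible point is called weakly critical if it is a limit of infeasible points along which a certain ratio tends to $1$. The denominator is $v$. The numerator is the maximum of the linearized violation over the directions that increase no objective to first order. (The remark following that definition treats the numerator as a minimum.) With either reading, the conclusion of [20, Theorem 2] can fail.

**Example 1.** Write $x=(a,t)$, and let

$$f_1=(a-1)^2,\qquad f_2=(a-2)^2,\qquad g_1=t+t^2,\qquad g_2=-g_1 .$$

At $(0,t)$ with $0<t\le\frac12$, subproblem (3) gives $z=0$ and $d=(0,-(t+t^2)/(1+2t))$. The predicted change of each penalty function is $-v<0$, so NMOSQP keeps its penalty parameter. The unit step leads to $(0,t^2/(1+2t))$, where the violation is $\|d\|^2\le v/3$. It is accepted with the Armijo constant $0.1$ used in [20].

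With zero stopping tolerance, the iterates therefore converge to the origin, and MFCQ holds at each of them. The origin is not strongly critical. At nearby infeasible points, the linearized violation takes every value in $[0,\infty)$ along the directions $(0,d_2)$. The ratio is thus $+\infty$ or $0$, depending on the reading, and the origin is not weakly critical. It is critical in the sense of Definition 2.

We now define the merit function. For a point $y$, called the *pivot*, let

$$\mathcal H(y)=\begin{cases}\{g_j-v(y)\}_{j},&v(y)>0,\\ \{f_i-f_i(y)\}_{i}\cup\{g_j\}_{j},&v(y)=0,\end{cases}\qquad \psi_y(x)=\max_{h\in\mathcal H(y)}h(x).\tag{4}$$

In both cases $\psi_y(y)=0$.

**Lemma 1.** If $\psi_y(y')\le0$, then $\psi_{y'}\ge\psi_y$ on $\mathbb R^n$.

*Proof.* If $v(y)>0$, then $v(y')\le v(y)$, and $\psi_{y'}\ge G-v(y')\ge\psi_y$. If $v(y)=0$, then $y'$ is feasible and $f(y')\le f(y)$, so the claim follows from (4). □

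## 3 Description of the algorithm

Given a pivot $y$ and a current point $u$, the direction is obtained from

$$\min_{d,z}\ z+\tfrac12\|d\|^2\quad\text{s.t.}\quad h(u)+\nabla h(u)^Td\le z,\quad h\in\mathcal H(y).\tag{5}$$

For $u=y$ feasible, this is (3). The optimality conditions give multipliers $\nu_h\ge0$, with sum $1$, such that

$$d=-\sum_h\nu_h\nabla h(u),\qquad D:=\psi_y(u)-z=\|d\|^2+\sum_h\nu_h\big(\psi_y(u)-h(u)\big)\ge\|d\|^2.\tag{6}$$

The method works in stages $k=1,2,\dots$, and stage $k$ produces the major iterate $x_k$. Let $\varepsilon_k=2^{-k-1}$. Choose a nonincreasing sequence $\eta_k\to0$ with $\varepsilon_k\le\eta_k\le\frac14$, and put $\delta_k=\eta_k\varepsilon_k$. Then

$$\varepsilon_k^2\le\delta_k\le\varepsilon_k/4,\qquad\delta_{k+1}\le\delta_k/2.\tag{7}$$

The method also maintains a closed box $Q$ containing the pivot and a number $M\in\{1,2,4,\dots\}$. The number $M$ estimates both the Lipschitz constant and the size of the region of interest, so neither has to be known.

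### 3.1 Nonmonotone line search

Fix $\gamma\in(0,\frac12]$ and an integer $N\ge0$. In stage $k$, the procedure DESCENT starts from a point $u_0\in Q$ with $\psi_y(u_0)\le\delta_k$. For $l=0,1,\dots$ it does the following.

- **(a)** If $\psi_y(u_l)\le-\delta_k$, return $u_l$ with status *improved*.
- **(b)** Solve (5) at $u_l$ to obtain $d_l$ and $D_l$. If $D_l\le\varepsilon_k^2$, return $u_l$ with status *stationary*.
- **(c)** Let $\theta_l$ be the first number in $1,\frac12,\dots,\frac1M$ for which $u_{l+1}=u_l+\theta_ld_l$ lies in $Q$ and
$$\psi_y(u_{l+1})\le\Psi_l-\gamma\theta_lD_l,\qquad\Psi_l:=\max_{0\le j\le\min\{l,N\}}\psi_y(u_{l-j}).\tag{8}$$
If there is no such number, stop with status *blocked*.

By (8), the sequence $\Psi_l$ is nonincreasing, and $\psi_y(u_l)\le\psi_y(u_0)$ for all $l$.

### 3.2 The safeguarded algorithm

The *cut* of $Q$ is its intersection with the hyperplane that bisects a longest edge at right angles. Halving all edges of the cut gives $2^{n-1}$ children, listed in a fixed order. The cut and all its descendants are called *cells*. For a cell $C$ with center $c$, let

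$$\ell_C(x)=\max_{h\in\mathcal H(y)}\{h(c)+\nabla h(c)^T(x-c)\}.\tag{9}$$

Minimizing $\ell_C$ over $C$ is a linear program. To *initialize the search* means to set $Q=\{x:\|x-x_0\|_\infty\le M\}$ and to let the list $\mathcal L$ consist of the cut of $Q$.

**Algorithm 1.**

0. Choose $x_0\in\mathbb R^n$ and a budget $\beta\in[0,\infty)$. Set $y=x_0$, $k=1$, $M=1$, and initialize the search.
1. Run DESCENT from $y$, and replace $y$ by the returned point. If the status is *improved*, repeat Step 1.
2. If $\|y-x_{k-1}\|\le\beta$, set $x_k=y$, subtract $\|x_k-x_{k-1}\|$ from $\beta$, and go to Step 5.
3. If $\mathcal L$ is empty, go to Step 4. Otherwise let $C$ be its first cell.
   - (i) If $M(\operatorname{diam}C)^2>\delta_k$, replace $C$ by its children at the front of $\mathcal L$, and repeat Step 3.
   - (ii) Otherwise let $u$ minimize $\ell_C$ over $C$. If $\psi_y(u)>\delta_k$, delete $C$ and repeat Step 3.
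   - (iii) Otherwise run DESCENT from $u$. If the status is *improved*, replace $y$ by the returned point and go to Step 1. If it is *stationary*, let $x_k$ be the returned point and go to Step 5.
4. Set $x_k=y$. Replace $Q$ by one of the two halves determined by the cut, choosing one that contains $y$. Let $\mathcal L$ consist of the cut of the new box.
5. Increase $k$ by one and go to Step 1.

*Reset rule.* Whenever a call is *blocked*, keep $y$, double $M$, initialize the search, and go to Step 1.

Each new pivot $y'$ satisfies $\psi_y(y')\le0$. By Lemma 1, the function $\psi_y$ never decreases when the pivot changes.

## 4 Convergence analysis

### 4.1 Assumptions

- **(A1)** The gradients of all $f_i$ and $g_j$ are Lipschitz continuous on $\mathbb R^n$ with constant $L$.
- **(A2)** There is $R$ such that all points $u_l$ generated by DESCENT satisfy $\|u_l-x_0\|\le R$.

These points satisfy $\psi_{x_0}(u_l)\le\psi_y(u_l)\le\delta_k$. Hence (A2) holds whenever the level set

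$$\Omega=\{x:\psi_{x_0}(x)\le1\}$$

is bounded. This is the case if the constraints include bounds on all variables, as in the test problems of [20].

Let $\Gamma$ bound the norms of all gradients on the ball in (A2). An *evaluation* returns the values and gradients of all $f_i$ and $g_j$ at one point.

For $0\le\theta\le1$, the constraints of (5) give $h(u)+\theta\nabla h(u)^Td\le\psi_y(u)-\theta D$. By (A1) and (6),

$$\psi_y(u+\theta d)\le\psi_y(u)-\theta D+\tfrac L2\theta^2D.\tag{10}$$

The first lemma shows that a call ending with status *stationary* cannot travel far. Its proof is a quantitative form of the induction in [13].

**Lemma 2.** Let $K=2(N+1)(1+\kappa)^N/\gamma$, where $\kappa=L/(2\gamma)$. A call of DESCENT in stage $k$ accepts at most $1+KM\delta_k/\varepsilon_k^2$ steps. If its status is *stationary*, the returned point is $\varepsilon_k$-critical and lies within distance $K\eta_k$ of $u_0$.

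*Proof.* We drop the index $k$, and write $\phi_l=\psi_y(u_l)$ and $a_l=\gamma\theta_lD_l$. Suppose that $\phi_0,\dots,\phi_p>-\delta$. We first show that

$$\sum_{l<p}\theta_lD_l\le K\delta.\tag{11}$$

Fix $l<p$ and put $e_j=\Psi_l-\phi_j$. By (8), $e_{j+1}\ge a_j$ for $l\le j<p$. By (10), $\phi_{j+1}\le\phi_j+\kappa a_j$, so

$$e_{j+1}\ge e_j-\kappa a_j\ge e_j-\kappa e_{j+1}.$$

Therefore $e_j\ge a_l(1+\kappa)^{-(j-l-1)}$ for $l<j\le p$. If $l+N+1\le p$, it follows that

$$\Psi_l-\Psi_{l+N+1}\ge a_l(1+\kappa)^{-N}.$$

The same inequality holds for the remaining $l<p$ if we redefine $\Psi_j=-\delta$ for $j>p$, because $\Psi_l+\delta\ge e_{l+1}\ge a_l$. All the numbers $\Psi_j$ lie in $[-\delta,\delta]$. Summing over $l<p$ gives (11).

Every accepted step has $\theta_lD_l>\varepsilon^2/M$, and only the last point of a call can have $\phi_l\le-\delta$. This proves the bound on the number of steps.

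Now let the call return $u=u_p$ with status *stationary*. For $l<p$ we have $\|d_l\|\le\sqrt{D_l}\le D_l/\varepsilon$. Thus (11) gives $\|u-u_0\|\le K\delta/\varepsilon=K\eta$.

Let $\lambda$ and $\mu$ be the multipliers of the objective rows and the constraint rows of (5) at $u$, with $\lambda=0$ if $v(y)>0$. By (6), the first inequality in (2) holds, and

$$\sum_j\mu_j\big(\phi_p+v(y)-g_j(u)\big)\le\varepsilon^2 .$$

If $v(y)=0$, then $v(u)\le\delta$ and $-\sum_j\mu_jg_j(u)\le\varepsilon^2+\delta$. If $v(y)>0$, then $\sum_j\mu_j=1$ and $\phi_p+v(y)=G(u)>-\delta$, so $v(u)\le G(u)+\delta$. In both cases

$$v(u)-\sum_j\mu_jg_j(u)\le\varepsilon^2+2\delta\le\varepsilon. \qquad\square$$

**Lemma 3.** No call is blocked when $M\ge\max\{L,R+\Gamma\}$. Consequently $M\le\bar M:=2\max\{1,L,R+\Gamma\}$ throughout, and there are at most $\log_2\bar M$ resets.

*Proof.* Let $M\ge\max\{L,R+\Gamma\}$, and consider the run since the last initialization of the search.

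Suppose that a cell $C$ is deleted in stage $k'$. By (A1),

$$|\psi_y-\ell_C|\le L(\operatorname{diam}C)^2/8\le\delta_{k'}/8\quad\text{on }C.$$

Since $u$ minimizes $\ell_C$ and $\psi_y(u)>\delta_{k'}$, we obtain $\psi_y>\frac34\delta_{k'}$ on $C$. This remains true for all later pivots.

Let $Q^0\supset\dots\supset Q^q=Q$ be the boxes used since the initialization, and consider a call in stage $k$. For $i<q$, the cut of $Q^i$ is covered by cells deleted before stage $k$, because Step 4 ends a stage. By (7), $\psi_y>\delta_k$ on all these cuts.

Consider the segment $S$ from $u_l$ to $u_l+d_l/M$. By (10), its endpoint satisfies (8), and $\psi_y\le\psi_y(u_l)\le\delta_k$ on $S$. Hence $S$ meets none of the cuts of $Q^0,\dots,Q^{q-1}$. Also $S\subset Q^0$, since $\|d_l\|\le\Gamma$ and $M\ge R+\Gamma$.

The segment starts in $Q$. If it lies in $Q^i$ and avoids the cut of $Q^i$, it lies in $Q^{i+1}$. By induction $S\subset Q$, so the step $1/M$ is acceptable. □

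**Lemma 4.** Every stage terminates. Stage $k$ uses at most $c_1\varepsilon_k^{-2}+c_2\delta_k^{-(n-1)/2}$ evaluations. Here $c_1$ depends only on $L,R,\Gamma,v(x_0),\gamma,N$, and $c_2$ only on $n$ and $\bar M$. The second term is absent if the stage does not reach Step 3.

*Proof.* Consider a call with status *improved*. If the pivot is infeasible, the call either makes it feasible or lowers $v(y)$ by at least $\delta_k$. If the pivot is feasible, it stays feasible and $f_1(y)$ falls by at least $\delta_k$. No other change of pivot raises $v(y)$, or raises $f_1(y)$ once $y$ is feasible. The stage therefore has at most

$$b=1+(v(x_0)+2R\Gamma)/\delta_k$$

improved calls.

Step 1 produces at most one stationary call at the start of the stage, and at most one after each improved or blocked call. Step 3 produces at most one stationary call. So there are at most $2(b+\log_2\bar M+1)$ calls in all. Each line search uses at most $1+\log_2\bar M$ evaluations. By Lemma 2 and (7), the calls cost $O(\delta_k^{-1}\cdot\delta_k\varepsilon_k^{-2})=O(\varepsilon_k^{-2})$ evaluations.

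Step 3(ii) uses two evaluations. It is followed either by a call, which has been counted, or by a deletion. Between two resets, the stage works on a single cut, of diameter at most $2M\sqrt n$. Every cell in $\mathcal L$ other than the cut has diameter greater than $\frac12\sqrt{\delta_k/M}$, by the test in Step 3(i). The deleted cells do not overlap, so there are at most

$$\big(4\sqrt n\,\bar M^{3/2}\delta_k^{-1/2}\big)^{n-1}$$

of them between two resets. The number of subdivisions is finite for the same reason. □

**Theorem 1.** Under (A1) and (A2), the sequence $\{x_k\}$ generated by Algorithm 1 converges to a point $x^*$. Moreover:

1. Each $x_k$ is $\varepsilon_k$-critical, and $x^*$ is critical.
2. If MFCQ holds at $x^*$, then $x^*$ is strongly critical.
3. If $x_0$ is feasible, then $x^*$ is feasible and $f(x^*)\le f(x_0)$.

*Proof.* By Lemma 3, we may restrict attention to the stages after the last reset.

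*Case 1: Step 4 is executed infinitely often.* The boxes are nested. Their diameters tend to zero, since a longest edge is halved each time. The point $x_k$ belongs to the box in use at the end of stage $k$. Hence $\{x_k\}$ converges.

*Case 2: Step 4 is executed finitely often.* From some stage $k_0$ on, the cut is fixed and every $x_k$ is defined in Step 2 or Step 3. Let $\mathcal K$ be the set of $k\ge k_0$ of the second kind. The budget in Step 2 gives

$$\sum_{k\ge k_0,\ k\notin\mathcal K}\|x_k-x_{k-1}\|<\infty.\tag{12}$$

If $\mathcal K$ is finite, (12) proves convergence.

Suppose that $\mathcal K$ is infinite. For $k\in\mathcal K$, let $C_k$ be the cell from which the last call of stage $k$ started. Then

$$\operatorname{diam}C_k\le\sqrt{\delta_k}\to0,\qquad\operatorname{dist}(x_k,C_k)\le K\eta_k\to0,$$

the second by Lemma 2.

Label each cell by the sequence of child numbers that leads to it from the cut. The list $\mathcal L$ is always in lexicographic order, and it changes only by subdivision or deletion of its first cell. Fix a depth $q$. For large $k\in\mathcal K$, the cell $C_k$ has an ancestor of depth $q$. The label of this ancestor is nondecreasing in $k$ and takes finitely many values, so it is eventually constant.

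Since $q$ is arbitrary, the cells $C_k$ shrink to a single point, and $\{x_k\}_{k\in\mathcal K}$ converges to it. By (12), the distance from any other $x_k$ to the latest preceding iterate indexed by $\mathcal K$ tends to zero. Thus the whole sequence converges.

Every $x_k$ is returned by a stationary call of stage $k$. For Steps 2 and 4 this holds because every change of pivot in Step 3 leads back to Step 1. By Lemma 2, $x_k$ is $\varepsilon_k$-critical. The multipliers lie in a simplex, so passing to the limit in (2) along a subsequence proves statement 1.

Statement 2 follows from the discussion after Definition 2. Finally, $\psi_{x_0}(x_k)\le\delta_k$, so $\psi_{x_0}(x^*)\le0$. This gives statement 3. □

**Theorem 2.** Under (A1) and (A2), the $\varepsilon_k$-critical iterate $x_k$ is produced within

$$c\,\big(\varepsilon_k^{-2}+(\eta_k\varepsilon_k)^{-(n-1)/2}\big)$$

evaluations, where $c$ depends only on $n,L,R,\Gamma,v(x_0),\gamma$ and $N$.

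*Proof.* Sum the bounds of Lemma 4 over stages $1,\dots,k$. By (7), both terms grow at least geometrically. □

**Remark 1.** With $\beta=\infty$, Steps 3 and 4 are never reached, and Algorithm 1 is a plain nonmonotone SQP method. Lemmas 2–4 still apply. All accumulation points are critical, and the cost is $O(\varepsilon_k^{-2})$ with a constant that does not involve $n$. If this plain run satisfies $\sum_k\|x_k-x_{k-1}\|\le\beta_0$, then Algorithm 1 with budget $\beta_0$ reproduces it exactly. The safeguard thus costs nothing on runs that stay within the budget.

## 5 Optimality of the evaluation bound

Fix $n\ge2$ and $m,r\ge1$. Let $\mathcal P$ be the class of problems (1) such that:

- the data are $C^2$ and satisfy (A1) with $L=1$;
- $x_0=0$ is feasible, and all gradients at $0$ have norm at most $2$;
- $\Omega\subset B(0,6)$.

Theorems 1 and 2 apply to $\mathcal P$ with uniform constants.

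A *deterministic method* chooses each query point as a function of the previous answers. An answer may contain any information determined by the data in an arbitrarily small neighborhood of the query, including Hessians. After each answer, the method may declare one of its queried points to be the next iterate.

The method *has complexity $T$* if there is $\bar\varepsilon>0$ with the following property. On every problem in $\mathcal P$ and for every $0<\varepsilon\le\bar\varepsilon$, it declares an $\varepsilon$-critical iterate within $T(\varepsilon)$ queries.

We shall defeat a fast method by repeatedly moving the only stationary point of a function along a thin region that has not been queried.

Call $(Z,p,q)$ a *frame* if $Z$ is a compact convex subset of the closed unit ball, $p,q\in\operatorname{int}Z$, and $\|p-q\|>1$. A function $\varphi\in C^\infty(\mathbb R^n)$ is a *$\sigma$-well* on this frame if

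$$\nabla\varphi(p)=0,\qquad\nabla^2\varphi=2\sigma I\ \text{ on }Z,\qquad\|\nabla\varphi(x)\|\ge\sigma\min\{\|x-p\|,1\}\ \text{ for all }x.\tag{13}$$

For a compact convex set $J$ and $\tau>0$, let $J_\tau=\{x:\operatorname{dist}(x,J)\le\tau\}$. Let $e_{J,\tau}$ be the convolution of $\operatorname{dist}(\cdot,J_{2\tau})^2$ with an even $C^\infty$ probability density supported in $B(0,\tau)$. This function is $C^\infty$, and

$$0\preceq\nabla^2e_{J,\tau}\preceq2I,\qquad e_{J,\tau}=0\ \text{ on }J_\tau,\qquad e_{J,\tau}\ge(\operatorname{dist}(\cdot,J)-2\tau)_+^2 .\tag{14}$$

The last inequality follows from Jensen's inequality.

**Lemma 5.** There is an absolute constant $c_0$ with the following property. Let $Z$ be a compact convex subset of the closed unit ball. Let $0<\sigma\le\Lambda$ and $\alpha=\sqrt{3\sigma/\Lambda}$. Suppose that $\varphi\in C^\infty(\mathbb R^n)$ satisfies

$$\sigma I\preceq\nabla^2\varphi\preceq3\sigma I\ \text{ on }Z,\qquad\inf_{x\notin Z}\|\nabla\varphi(x)\|>0 .$$

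Let $J=[s,p']$ be a segment with $\nabla\varphi(s)=0$, $\|s-p'\|>1$ and $J_{3\alpha}\subset Z$. Let $E$ be a finite set such that

$$\operatorname{dist}(w,J)>\alpha\|w-s\|\qquad\text{for all }w\in E.\tag{15}$$

Then there are a frame $(Z',p',s)$ and a compact set $W$ with $Z'\subset W\subset(\operatorname{int}Z)\setminus E$ such that the following holds. For every sufficiently small $\sigma'>0$, there is a $\sigma'$-well $\varphi'$ on this frame with

$$\varphi'=\varphi\ \text{ outside }W,\qquad\|\nabla^2\varphi'-\nabla^2\varphi\|\le c_0\Lambda\ \text{ on }\mathbb R^n.$$

*Proof. Construction.* For $\tau,\zeta>0$, define

$$W=\big\{x\in Z:\operatorname{dist}(x,J)\le2\tau+\sqrt{2\zeta/\Lambda}+\alpha\|x-s\|\big\}.$$

By (15), we can choose $\tau$ and $\zeta$ so small that $W\cap E=\emptyset$ and $2\tau+\sqrt{2\zeta/\Lambda}<\alpha$. Since $\|x-s\|\le2$ on $Z$, we then have $W\subset\operatorname{int}Z$. Put $Z'=J_\tau\subset W$. For $0<\sigma'\le\min\{\Lambda,\zeta/48\}$, let

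$$a(x)=\varphi(x)-\varphi(s)+\zeta,\qquad b(x)=\zeta/4+\Lambda e_{J,\tau}(x)+\sigma'\|x-p'\|^2 .$$

On $Z$ we have

$$\zeta+\tfrac\sigma2\|x-s\|^2\le a\le\zeta+\tfrac{3\sigma}2\|x-s\|^2 .$$

Together with (14), this shows that $b>2a$ on $Z\setminus W$. On $Z'$ we have $b\le\zeta/3<a/2$.

Fix a nondecreasing concave $C^\infty$ function $\chi$ with $\chi(t)=t$ for $t\le\frac12$ and $\chi(t)=1$ for $t\ge2$. A mollification of $\min\{t,1\}$ will do. Define

$$\varphi'=\varphi(s)-\zeta+a\,\chi(b/a)\ \text{ on }Z,\qquad\varphi'=\varphi\ \text{ outside }Z.$$

Then $\varphi'=\varphi$ outside $W$, so $\varphi'$ is $C^\infty$. Near $Z'$, it differs from $b$ by a constant. This gives the first two conditions in (13).

*Hessian.* Put $t=b/a$, $w_a=\chi(t)-t\chi'(t)$ and $w_b=\chi'(t)$. Both weights lie in $[0,1]$. On $Z$,

$$\nabla\varphi'=w_a\nabla a+w_b\nabla b,$$

$$\nabla^2\varphi'=w_a\nabla^2a+w_b\nabla^2b+\frac{\chi''(t)}a(\nabla b-t\nabla a)(\nabla b-t\nabla a)^T .$$

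We have $\|\nabla^2a\|\le3\Lambda$ on $Z$ and $\|\nabla^2b\|\le4\Lambda$ everywhere. Since $b\ge0$ on $\mathbb R^n$, the latter bound gives $\|\nabla b\|^2\le8\Lambda b$. On $Z$ we also have $\|\nabla a\|^2\le9\sigma^2\|x-s\|^2\le18\Lambda a$. As $\chi''(t)=0$ for $t\ge2$, all three terms are bounded by an absolute multiple of $\Lambda$. This defines $c_0$.

*Gradient.* Let $x\in Z$. If $t<\frac12$, then $\|\nabla\varphi'(x)\|=\|\nabla b(x)\|\ge2\sigma'\|x-p'\|$, by strong convexity of $b$.

If $t\ge\frac12$, then $x\notin Z'$, so $\|x-s\|>\tau$. Convexity gives

$$\nabla a(x)^T(x-s)\ge\sigma\tau^2,\qquad\nabla b(x)^T(x-s)\ge b(x)-b(s)\ge\zeta/2-\zeta/3=\zeta/6 .$$

Moreover $w_a+w_b\ge\frac14$. Indeed, $w_a+tw_b=\chi(t)\ge\frac12$, which suffices for $t\le2$, and $w_a=1$ for $t>2$. Hence

$$\|\nabla\varphi'(x)\|\ge\tfrac18\min\{\sigma\tau^2,\zeta/6\}.$$

This lower bound is independent of $\sigma'$, and so is the one outside $Z$. The last condition in (13) follows for small $\sigma'$. □

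**Theorem 3.** Suppose that a deterministic method has complexity $T$, where

$$\liminf_{\varepsilon\downarrow0}T(\varepsilon)\,\varepsilon^{(n-1)/2}=0.\tag{16}$$

Then there is a problem in $\mathcal P$ on which its iterates do not converge.

*Proof.* We use problems with $f_1=\dots=f_m=\varphi$ and $g_j\equiv-1$. For $\varepsilon\le\frac12$, an $\varepsilon$-critical point of such a problem satisfies $\|\nabla\varphi\|\le2\varepsilon$. We may assume that the method never stops querying. Put $\Lambda_j=2^{-j-1}/(c_0+3)$.

The construction proceeds in rounds. Round $j$ starts with a frame $(Z_j,p_j,q_j)$ and with a $\sigma$-well on it for every sufficiently small $\sigma$. On all these wells, the first $T_{j-1}$ queries and answers of the method are the same, and these queries lie outside $Z_j$.

For round 1, let $T_0=0$, let $Z_1$ be the closed unit ball, and let $p_1=-q_1$ have norm $\frac34$. The wells are $\frac14e_{\{0\},1}(x)+\sigma\|x-p_1\|^2$.

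*Choice of parameters.* Choose $\rho_j\in(0,\frac14)$ with

$$B(p_j,2\rho_j)\cup B(q_j,2\rho_j)\subset Z_j,\qquad\|p_j-q_j\|>1+2\rho_j .$$

For $\sigma>0$, put

$$\epsilon_j=\sigma\rho_j/4,\qquad\alpha=\sqrt{3\sigma/\Lambda_j},\qquad T_j=\max\{T_{j-1},\lceil T(\epsilon_j)\rceil\}.$$

By (16), there are arbitrarily small $\sigma$ for which $T_j\alpha^{n-1}$ is arbitrarily small. Fix $\sigma\le\Lambda_j$ such that the well exists, $\epsilon_j\le\bar\varepsilon$ and $3\alpha\le\rho_j$. We also require that no $T_j$ tubes of radius $2\alpha$ around lines can cover $B(q_j,\rho_j)$. This is possible because each tube meets that ball in a set of volume $O(\alpha^{n-1})$.

*Answering the queries.* Run the method on this well until it has made $T_j$ queries. We maintain a function with exactly one stationary point, which lies in $B(p_j,\rho_j)$ and has not been queried.

Suppose that the next query $w$ is this stationary point. Take a closed ball $U\subset B(p_j,\rho_j)$ centered at $w$ that contains no earlier query. Before answering, add a $C^\infty$ function that is supported in the interior of $U$, has nonzero gradient at $w$, and has Hessian norm at most $\sigma/T_j$.

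Earlier answers do not change. The Hessian stays between $\sigma I$ and $3\sigma I$ on $Z_j$. On $\partial U$, the gradient still has positive inner product with $x-w$. The new function therefore has exactly one stationary point. It lies in $U$ and differs from $w$, so the invariant is preserved.

Let $\varphi_j$ be the resulting function, $s$ its stationary point, and $E$ the set of the first $T_j$ queries.

*Starting the next round.* Choose $p_{j+1}\in B(q_j,\rho_j)$ at distance greater than $2\alpha$ from every line joining $s$ to a point of $E$. Let $J=[s,p_{j+1}]$.

For $w\in E$, the sine of the angle between $w-s$ and $p_{j+1}-s$ exceeds $\alpha$, because $\|p_{j+1}-s\|\le2$. So (15) holds. Also $\|s-p_{j+1}\|>1$, and $J_{3\alpha}\subset Z_j$ by convexity. Outside $B(p_j,\rho_j)$, (13) gives

$$\|\nabla\varphi_j\|\ge\sigma\rho_j=4\epsilon_j.\tag{17}$$

Lemma 5, with $\Lambda=\Lambda_j$, now supplies the frame and the wells for round $j+1$. It also supplies a compact set $W_j$, disjoint from $E$, that contains all later modifications.

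*The limit problem.* All modifications are supported in the unit ball, and their Hessian norms are summable. Hence $\varphi_j$ converges in $C^2$ to a function $\varphi_\infty$. Each of the functions $\varphi_j$ and $\varphi_\infty$ has Hessian norm at most

$$\tfrac12+(c_0+3)\sum_j\Lambda_j=1 .$$

Each agrees with the first well outside the open unit ball. On the unit sphere, that well has value and gradient norm at most $\frac13$, since its parameter is at most $\Lambda_1\le\frac1{12}$. Thus, at the origin, each function has value below $2$ and gradient norm below $2$. By (14), its value is at least $4$ for $\|x\|\ge6$. All the corresponding problems therefore belong to $\mathcal P$.

On $\varphi_j$, the method declares an $\epsilon_j$-critical iterate $x_{k_j}$ within its first $T_j$ queries. By (17), $x_{k_j}\in B(p_j,\rho_j)$. The functions $\varphi_\infty$ and $\varphi_j$ agree near those queries, so the method declares the same iterate on $\varphi_\infty$.

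The stationary point of $\varphi_j$ was not queried. Hence

$$0<\|\nabla\varphi_\infty(x_{k_j})\|\le2\epsilon_j\to0,$$

which forces $k_j\to\infty$. Finally, $\|p_j-p_{j+1}\|>1+\rho_j$, so

$$\|x_{k_j}-x_{k_{j+1}}\|>1-\rho_{j+1}>\tfrac34\qquad\text{for all }j .$$

The iterates on $\varphi_\infty$ are not a Cauchy sequence. □

**Corollary 1.** Let $n\ge5$, and let $T$ be a positive function.

1. If $T(\varepsilon)\varepsilon^{(n-1)/2}\to\infty$ as $\varepsilon\downarrow0$, then Algorithm 1, with a suitable sequence $\eta_k$, has complexity $T$ and converges on every problem in $\mathcal P$.
2. If (16) holds, no deterministic method has both properties.

*Proof.* Statement 2 is Theorem 3. For statement 1, put

$$b_k=\inf_{0<\varepsilon\le2\varepsilon_k}T(\varepsilon)\varepsilon^{(n-1)/2},\qquad\eta_k=\min\big\{\tfrac14,\max\{\varepsilon_k,b_k^{-1/(n-1)}\}\big\},$$

with $\eta_k=\frac14$ if $b_k=0$. Then $b_k$ is nondecreasing and tends to infinity, so $\eta_k$ is admissible.

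Given a small $\varepsilon$, choose $k$ with $\varepsilon_k\le\varepsilon<2\varepsilon_k$. Since $(n-1)/2\ge2$, Theorem 2 bounds the cost of $x_k$ by $O(b_k^{1/2}\varepsilon^{-(n-1)/2})$, uniformly on $\mathcal P$. For large $k$, this is at most $b_k\varepsilon^{-(n-1)/2}\le T(\varepsilon)$. Convergence follows from Theorem 1. □

## 6 Conclusion

With Lipschitz gradients and bounded SQP points, the safeguarded method has convergent major iterates. No constraint qualification or Łojasiewicz-type assumption is needed, and MFCQ at the limit makes it strongly critical. For $n\ge5$, the worst-case cost has the smallest exponent possible for a deterministic method with convergent iterates. For $n\ge6$, the plain method of Remark 1, like every deterministic $O(\varepsilon^{-2})$ method, fails to converge on some problem in $\mathcal P$.

The results do not assert finite length of the sequence or convergence of the trial points, and we report no numerical experiments. Three questions remain open: the borderline order $T(\varepsilon)=\Theta(\varepsilon^{-(n-1)/2})$, the exact exponent for $2\le n\le4$, and the lower bound for randomized methods.
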